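\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\reals}{\mathbf R}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\eps}{\epsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Minimizing Nonsmooth Sample Averages:\\ A Sharp Threshold in Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a known convex function plus an average of $N$
independent random convex losses on $\reals^n$, when the average is available only
through its value and a subgradient. The losses may be nonsmooth, but their
expectation is smooth, as is typical in conditional value-at-risk optimization and
two-stage stochastic programming. For $N\ge n$ we show that the minimax number of
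oracle calls has a sharp threshold at relative accuracy $\sqrt n/(N\sqrt{\log N})$.
A logarithmic factor above the threshold, the problem costs what a smooth problem
costs. A constant factor above it, the overhead is an arbitrarily small power of
$N$. These bounds are attained by a method that adds noise to its subgradients,
needs no regularity constants, and certifies its answer. A constant factor below
the threshold, every randomized method needs $n$ calls, up to logarithms, even when
the losses are piecewise affine and their expectation is nearly affine. We also
show that no dimension-free guarantee is possible. When $n$ is a large polynomial
in $N$ and the inverse accuracy, a smooth expectation gives no speedup.

\medskip\noindent\textbf{Keywords:} Composite convex optimization $\cdot$ Sample
average approximation $\cdot$ Oracle complexity $\cdot$ Tuning-free methods
\end{abstract}

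\section{Introduction}
We begin with a common way to solve a stochastic program. The expected loss is
replaced by an average over a large sample, and the average is passed to a
first-order method as a black box. Shen, Ali, and Boyd \cite{SAB} designed a
solver, OSMM, for this setting. It reaches the average through an oracle, and the
rest of the objective through a convex optimization solver. Their analysis requires
a Lipschitz gradient. Yet one of their examples, a conditional value-at-risk (CVaR)
problem in about 300 variables, is piecewise affine, and OSMM solves it to accuracy
$10^{-6}$ in 100 iterations. Its run time even falls as the sample grows from
$10^4$ to $10^6$.

It is tempting to say that a large average behaves like its expectation, which is
smooth. But the query points depend on the sample, and a minimizer usually lies on
many kinks at once. We ask how large the sample must be for some method to run at
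the smooth rate, and what the problem costs when the sample is smaller.

\subsection{Sample average composite function}\label{s-model}
The objective is $h=f+g$, with optimal value $h^\star$, where
\[
f(x)=\frac1N\sum_{i=1}^N F(x,\omega_i)
\]
and $\omega_1,\dots,\omega_N$ are independent copies of a random element $\omega$.
Throughout, $N\ge2$, norms are Euclidean, and logarithms are natural.

\paragraph{Assumptions.}
\begin{itemize}
\item $g:\reals^n\to\reals\cup\{+\infty\}$ is closed and convex. Its domain $K$ is
nonempty and has diameter at most $R$.
\item Each $F(\cdot,\omega)$ is convex on an open convex set $\Omega\supset K$. It
has a subgradient $F'(x,\omega)$ with $\|F'(x,\omega)\|\le G$. Both $F$ and $F'$ are
jointly measurable.
\item The mean $\bar F(x)=\E F(x,\omega)$ is finite and has an $L$-Lipschitz
gradient on $\Omega$.
\end{itemize}
No smoothness is assumed of $f$ itself.

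\paragraph{Oracle complexity.}
As in \cite{SAB}, $g$ is known and we can solve convex problems that involve it.
One oracle call at $x\in\Omega$ returns $f(x)$ and
$f'(x)=\frac1N\sum_iF'(x,\omega_i)$. Outside $\Omega$ it returns $+\infty$.
Fix $n,N,G,L,R$. We let $T^\star(\eps)$ be the least $T$ such that, for every $g$,
some randomized method making at most $T$ calls returns $x$ with
$h(x)-h^\star\le\eps$, with probability at least $2/3$, for all losses that satisfy
the assumptions. The probability is over the sample and the method.

\subsection{Main results}
Define
\[
\eps_0=\frac{GR\sqrt n}{N\sqrt{\log N}},\qquad
T_{\rm sm}(\eps)=\min\left\{n,\ \frac{G^2R^2}{\eps^2},\ \sqrt{\frac{LR^2}{\eps}}\right\}.
\]
Up to logarithms, $T_{\rm sm}$ is what the problem would cost if $f$ had an
$L$-Lipschitz gradient.

\begin{theorem}\label{t-main}
There are absolute constants $c,C>0$ such that the following hold whenever
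$C\log N\le n\le N$ and $L\ge G/(RN^2)$.
\begin{enumerate}
\item[(a)] If $\eps\ge C\eps_0$, then
\[
\frac{c\,T_{\rm sm}(\eps)}{\log N}-1\ \le\ T^\star(\eps)\ \le\
C\,N^{C\eps_0/\eps}\,(1+T_{\rm sm}(\eps))\log N .
\]
\item[(b)] If $\eps\le c\eps_0$, then
\[
\frac{cn}{\log^2N}\ \le\ T^\star(\eps)\ \le\ Cn\log\frac{GR}{\eps}.
\]
\end{enumerate}
The lower bounds remain true if each call returns all $N$ values $F(x,\omega_i)$ and
subgradients $F'(x,\omega_i)$. In (b) the losses can be taken piecewise affine.
\end{theorem}

The factor $N^{C\eps_0/\eps}$ is bounded when $\eps\ge\eps_0\log N$, and is at most
$N^\gamma$ when $\eps\ge C\eps_0/\gamma$. For example, take $N=n$ and $L=G/R$. Up to
logarithms, accuracy $C\eps_0\log N$ costs $n^{1/4}$ calls, and accuracy $c\eps_0$
costs $n$.

The method behind (a) works in every dimension, and it runs at the smooth rate once
$N$ is about $GR\sqrt n/\eps$. Our second result shows that polynomial dependence on
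$n$ cannot be avoided, even at a fixed accuracy.

\begin{theorem}\label{t-high}
There is an absolute constant $c>0$ such that, if $\eps\le cGR$, $LR^2\ge528\eps$,
and $n\ge(NGR/\eps)^{42}$, then $T^\star(\eps)\ge c\,G^2R^2/\eps^2$.
\end{theorem}

This matches the upper bound for arbitrary nonsmooth functions. When $LR^2=528\eps$,
the mean itself could be minimized with $O(1)$ calls.

\paragraph{Contribution.}
Our main contribution is to locate the threshold from both sides. Up to a logarithm,
$\eps_0$ is the optimal error of differentially private minimization \cite{BST},
although our problem has no privacy constraint. Above the threshold, noise hides the
individual samples from the iterates, so the iterates do not find their kinks. Below
it, an accurate point must correlate with individual samples, and those samples can
respond by exposing a hard nonsmooth problem. Theorem~\ref{t-main} also shows that,
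in the worst case, multicut methods \cite{BL} gain at most a logarithmic factor
over aggregated cuts outside the transition region.

\paragraph{What is not covered.}
We do not determine the complexity when $n$ lies between $N$ and the polynomial in
Theorem~\ref{t-high}, and we have not optimized that polynomial. The hard instances
have a smooth mean on a neighborhood of $K$, not on all of $\reals^n$. We do not
analyze OSMM, and we do not know whether a deterministic method can reach the
threshold.

\section{Perturbed minimization method}\label{s-method}
The method is accelerated dual averaging with added Gaussian noise. Its inputs are a
tolerance $\eps$, a point $x^0\in K$, the bound $R$, and a bound $w\ge R/3$ on the
Gaussian width of $K$,
\[
w\ \ge\ \E\sup_{x\in K}\xi^Tx,\qquad \xi\sim\mathcal N(0,I).
\]
The value $w=R\sqrt n$ is always valid. The method does not use $G$, $L$, or $N$.
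We first describe a run of $T$ iterations with parameters $\lambda$ and $\sigma$.
We write $A_k=k(k+1)/2$, and start from $z^0=x^0$ and $s^0=0$.

\subsection{Approximation of the oracle function}
Iteration $k$ calls the oracle at
\begin{equation}\label{e-y}
y^k=(A_{k-1}x^{k-1}+kz^{k-1})/A_k ,
\end{equation}
which gives the affine minorant $l_k(x)=f(y^k)+f'(y^k)^T(x-y^k)$. The updates see
only a noisy weighted sum of the subgradients,
\begin{equation}\label{e-s}
s^k=s^{k-1}+kf'(y^k)+\sigma\xi_k,\qquad \xi_k\sim\mathcal N(0,I).
\end{equation}

\subsection{Update}
We access $g$ through the structured problem
\[
U_k(v)=\argmin_x\left(v^Tx+A_kg(x)+\tfrac\lambda2\|x-x^0\|^2\right).
\]
Its solution is averaged over $T$ further perturbations
$\zeta_{kj}\sim\mathcal N(0,I)$:
\begin{equation}\label{e-z}
z^k=\frac1T\sum_{j=1}^TU_k\left(s^k+\sigma\sqrt{2T-k}\,\zeta_{kj}\right),\qquad
x^k=(A_{k-1}x^{k-1}+kz^k)/A_k .
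\end{equation}
All Gaussian vectors are drawn independently. The factor $\sqrt{2T-k}$ keeps the total
variance of the perturbation constant over the run. This step needs no oracle calls,
and every iterate lies in $K$.

\subsection{Stopping criterion}
The minorants, which are free of noise, give the lower bound
\begin{equation}\label{e-lb}
\underline h=\min_x\left(\frac1{A_T}\sum_{k=1}^Tk\,l_k(x)+g(x)\right)\le h^\star .
\end{equation}
We stop when $h(x^T)-\underline h\le\eps$, which takes one more call to check. So the
returned point is $\eps$-suboptimal whatever the sample is.

\subsection{Algorithm summary}
\begin{quote}\small
\hrule\medskip
\textbf{Algorithm 2.1} \emph{Perturbed minimization method.}

\textbf{given} $\eps$, $x^0$, $R$, $w$.

\textbf{for} $T=1,2,4,\ldots$
\begin{enumerate}
\item \emph{Set parameters.} $\lambda=\eps T^2/(50R^2)$ and $\sigma=\eps T^{3/2}/(60w)$.
\item \emph{Run.} Carry out \eqref{e-y}--\eqref{e-z} for $k=1,\dots,T$.
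\item \emph{Test.} Compute \eqref{e-lb}. Return $x^T$ if $h(x^T)-\underline h\le\eps$.
\end{enumerate}
\hrule
\end{quote}

\subsection{Related work}
If $f$ is treated as a general nonsmooth function, the best bounds are
$O(G^2R^2/\eps^2)$ and $O(n\log(GR/\eps))$ calls \cite{NY,Bub}. Explicit smoothing
\cite{Nes} needs access to the structure of the losses, and randomized smoothing
\cite{DBW} reduces the number of parallel rounds, not the number of calls.
Regularity of the mean has been used to analyze first-order methods for nonsmooth
sample averages in \cite{CLZ} and, recently, in \cite{CFTZ}, which covers quantile and
CVaR losses. We know of no earlier minimax result for the model of \S\ref{s-model}.
Carmon, Livni, and Yehudayoff \cite{CLY} observed that linearization errors are
nonnegative and hence concentrate multiplicatively. We use the same observation. They
combine it with a net, which leads to sample sizes of order $n/\eps$ rather than
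$\sqrt n/\eps$.

The idea that noise makes a sample safe to reuse comes from adaptive data analysis
\cite{DFH,BNS}. Private convex minimization is studied in \cite{BST}, with smoothing
and acceleration in \cite{KLL}, and with Gaussian width bounds that depend on a mirror
map in \cite{TTZ}. Our iteration combines Nesterov's scheme \cite{Nes} with the
perturbed leader and random playout techniques of online learning \cite{KV,RSS}.

Our lower bounds draw on the hidden sign functions of \cite{NY,BGP}, local smoothing
\cite{GN}, random embeddings \cite{WS}, and the tracing of samples by correlation
\cite{BUV}. Hidden directions shared by a whole sample appear in \cite{Fel,ACKL}.
The closest result to Theorem~\ref{t-high} is that of Amir, Carmon, Koren, and Livni
\cite{ACKL}. They bound the error in the expected loss, for a nonsmooth mean, in
dimension exponential in $N$. We bound the error in the sample objective, for a smooth
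mean, in polynomial dimension.

\section{Convergence}
\begin{theorem}\label{t-upper}
Suppose that $\gamma=240\,Gw/(\eps N\sqrt{\log N})\le1$. With probability at least
$3/4$, Algorithm~2.1 stops within
\[
4+160\,N^\gamma\sqrt{LR^2/\eps}
\]
oracle calls. In particular, $N^\gamma\le e$ when $N\ge240\,Gw\sqrt{\log N}/\eps$.
\end{theorem}

We prove this in three steps, for a fixed run, and then derive the upper bounds in
Theorem~\ref{t-main}.

\paragraph{A bound on the gap.}
Draw further independent standard Gaussian vectors $\xi_{T+1},\dots,\xi_{2T}$, used
only in the analysis, and put $W=\sigma\sum_{j=1}^{2T}\xi_j$. Define
\[
m_k(x)=\sum_{j=1}^kj\,l_j(x)+A_kg(x)+\tfrac\lambda2\|x-x^0\|^2+W^T(x-x^0).
\]
Its minimizer is $u^k=U_k(s^k+\sigma\sum_{j>k}\xi_j)$. Let $\cG_k$ be generated by
the sample, $\xi_1,\dots,\xi_k$, and the $\zeta_{ij}$ with $i<k$. Given $\cG_k$, the
function $l_k$ is fixed and $z^k$ is an average of $T$ independent copies of $u^k$.
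By convexity,
\begin{equation}\label{e-jensen}
\E(l_k+g)(z^k)\le\E(l_k+g)(u^k).
\end{equation}
Let $D_k=f(x^k)-l_k(x^k)$. Since $l_k+g$ is convex and lies below $h$,
\begin{equation}\label{e-primal}
A_kh(x^k)\le A_{k-1}h(x^{k-1})+k(l_k+g)(z^k)+A_kD_k .
\end{equation}
For $k\ge2$, strong convexity of $m_{k-1}$ gives
\[
m_k(u^k)\ge m_{k-1}(u^{k-1})+\tfrac\lambda2\|u^k-u^{k-1}\|^2+k(l_k+g)(u^k).
\]
The vector $W$ has law $\mathcal N(0,2T\sigma^2I)$, so at the two ends of the run
\[
\E m_1(u^1)\ge\E(l_1+g)(u^1)-\sigma w\sqrt{2T},\qquad
\E m_T(u^T)\le A_T\E\underline h+\tfrac\lambda2R^2+\sigma w\sqrt{2T}.
\]
Write $V=\sum_{k=2}^T\E\|u^k-u^{k-1}\|^2$. Summing \eqref{e-primal}, and using
\eqref{e-jensen} and the bounds on $m_k$, we obtain
\begin{equation}\label{e-gap}
A_T\E(h(x^T)-\underline h)\le\tfrac\lambda2R^2+2\sigma w\sqrt{2T}-\tfrac\lambda2V
+\sum_{k=1}^TA_k\E D_k .
\end{equation}
This holds for all $\lambda>0$ and $\sigma\ge0$.

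\paragraph{Smoothness along the iterates.}
We need two facts. With the parameters of Algorithm~2.1,
\begin{equation}\label{e-transfer}
A_k\E D_k\le N^{2\gamma}L\,\E\|z^k-z^{k-1}\|^2+2kGR/N^2 .
\end{equation}
In other words, along the iterates $f$ inherits the smoothness of its mean. This is
proved in \S\ref{a-transfer}. The second fact, proved in \S\ref{a-move}, is
\begin{equation}\label{e-move}
\sum_{k=1}^T\E\|z^k-z^{k-1}\|^2\le13R^2+4V .
\end{equation}

\paragraph{Number of calls.}
Suppose $T\ge20N^\gamma\sqrt{LR^2/\eps}$, so that $\lambda\ge8N^{2\gamma}L$. We
substitute \eqref{e-transfer} and \eqref{e-move} into \eqref{e-gap}. The terms in $V$
have a nonpositive sum, and $A_T\ge T^2/2$, so
\[
\E(h(x^T)-\underline h)\le\frac{5\lambda R^2}{T^2}+\frac{6\sigma w}{T^{3/2}}
+\frac{2GR}{N^2}\le\frac\eps{10}+\frac\eps{10}+\frac\eps{20}.
\]
For the last term we used $R\le3w$ and $\gamma\le1$. The gap is nonnegative, so by
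Markov's inequality the run passes the test with probability at least $3/4$. Let
$\bar T\ge1$ be the first power of two that is large enough. The runs up to $\bar T$
use at most $4\bar T$ calls. This proves Theorem~\ref{t-upper}.

\paragraph{Upper bounds in Theorem~\ref{t-main}.}
With $w=R\sqrt n$ we have $\gamma=240\eps_0/\eps$. It remains to recall the two
classical bounds, which hold for every $g$.

First take $\sigma=0$. Then $z^k=u^k$ and $A_kD_k\le2Gk\|z^k-z^{k-1}\|$, so the right
side of \eqref{e-gap} is at most $\lambda R^2/2+2GR+2G^2T^3/\lambda$. Choosing
$\lambda=2GT^{3/2}/R$ gives an expected gap of at most $8GR/\sqrt T$.

Second, let $l$ be the minorant at $x^0$, so $l\le f\le l+2GR$ on $K$. The compact
convex set where $l+g\le\min(l+g)+2GR$ contains the minimizers of $h$, and $h$ varies
by at most $4GR$ on it. After $T$ calls, the center of gravity method, run in the
affine hull of this set, has error at most $4GR(1-1/e)^{T/n}$
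\cite[Theorem~2.1]{Bub}. So $O(n\log(2+GR/\eps))$ calls suffice.

The best of the three methods gives the upper bounds in (a) and (b).

\section{Lower bounds}
Rescaling $x$ and $F$ preserves $\eps/(GR)$ and $LR/G$, so we may normalize $G$ and
$R$ as we like. In each construction we draw the instance at random and bound the
average probability of success. Some fixed instance then satisfies the same bound.

\subsection{A search problem}
Let $m\ge8$ and $\eta=1/(64m)$. For $j=1,\dots,m$, draw independently a uniform sign
$s_j$ and a uniform offset $b_j\in\{1,\dots,8m\}/(32m)$. For $u\in\reals^m$ let
\[
p_j(u)=s_ju_j+b_j,\qquad \phi(u)=\max_jp_j(u).
\]
We have $\phi(-s)\le-3/4$. If $\phi(u)\le0$, then $s=-\mathop{\rm sign}(u)$.
A \emph{probe} at $u$ reveals $(j,s_j,b_j)$ for every $j$ with
$p_j(u)\ge\phi(u)-\eta$.

\begin{lemma}\label{l-search}
A randomized strategy that makes at most $m/(10\log4m)$ probes finds $s$ with
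probability at most $e^{-2}$.
\end{lemma}

The proof, a counting argument, is in \S\ref{a-search}.

\subsection{Above the threshold}
Let
\[
\phi_\eta(u)=\max\Big\{\sum_j\pi_jp_j(u)-\tfrac\eta2\|\pi\|^2\ \Big|\ \pi\ge0,\
\mathbf 1^T\pi=1\Big\}.
\]
This function is convex and $1$-Lipschitz, its gradient is $(1/\eta)$-Lipschitz, and
$\phi-\eta/2\le\phi_\eta\le\phi$. The optimal $\pi$ is the projection of $p(u)/\eta$
onto the simplex, so it vanishes unless $p_j(u)>\phi(u)-\eta$. One probe therefore
determines the value and gradient of $\phi_\eta$.

Let $m$ be the integer part of
$\min\{n,(GR/4\eps)^2,\sqrt{LR^2/(512\eps)}\}$, and suppose $m\ge8$. With
$r=R/(2\sqrt m)$, let $g$ be the indicator of $[-r,r]^m\times\{0\}$, and let
$F(x,\omega)=2\eps\,\phi_\eta(u)$, where $u=(x_1,\dots,x_m)/r$. The assumptions hold,
since $2\eps/r\le G$ and $2\eps/(\eta r^2)\le L$. An $\eps$-suboptimal point has
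$\phi(u)\le-1/4+\eta/2<0$, so it determines $s$. By Lemma~\ref{l-search},
$T^\star>m/(10\log4m)$. Since $m\ge T_{\rm sm}/23-1$, this gives the lower bound in
Theorem~\ref{t-main}(a). (If $m<8$, that bound is trivial for small $c$.)

\subsection{Below the threshold}\label{s-below}
We now hide the search problem in a sample average whose mean is almost affine.

\paragraph{Problem instance.}
Normalize $G=2$ and $R=2\sqrt n$. Let $g$ be the indicator of $K=[-1,1]^n$, and let
$\Omega=(-2,2)^n$. Put
\[
d=\lceil\log N\rceil,\qquad m=\lfloor n/(2d)\rfloor,\qquad q=n-md,\qquad
\mu=n/(3000d).
\]
We take $C$ large enough that $\mu\ge80$. Split $x$ into $m$ blocks of length $d$ and
a remainder $v\in\reals^q$. Let $u_j$ be the average of the entries of block $j$.

A scenario is $\omega=(\chi,a,\nu)$, with independent components. Here $\chi$ is
Bernoulli with mean $\mu/N$, $a$ is uniform on $\{\pm1/\sqrt q\}^q$, and
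$\nu=(\nu_0,\dots,\nu_m)$ is uniform on $[0,\eta]^{m+1}$. The loss is
\begin{equation}\label{e-hard}
F(x,\omega)=\chi\Big(-2a^Tv+\max\Big\{\sqrt d\,\nu_0,\
\max_{j\ge1}\big(a^Tv-11\sqrt d+\sqrt d\,(p_j(u)+\nu_j)\big)\Big\}\Big).
\end{equation}
It is piecewise affine and $2$-Lipschitz. We let $F'$ be the gradient of the first
active piece. At any fixed point of $\Omega$ the pieces with $j\ge1$ are almost never
active. We use this in \S\ref{a-mean1} to show that $\nabla\bar F$ is Lipschitz with
constant $256N^{-5}\le G/(RN^2)\le L$.

\paragraph{The sample activates the hidden pieces.}
Let $\cI=\{i\mid\chi_i=1\}$, and let $v^\circ$ be the entrywise sign of
$\sum_{i\in\cI}a_i$, with ties sent to $1$. We claim that, with probability at least
$0.95-1/N$,
\begin{equation}\label{e-event}
\mu/2\le|\cI|\le2\mu,\qquad a_i^Tv^\circ\ge13\sqrt d\quad\mbox{for all }i\in\cI .
\end{equation}
By Chebyshev's inequality, the first part fails with probability at most $4/\mu$.
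Now condition on $\cI$. A sum $Y$ of $t$ independent signs satisfies
$\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\ge\sqrt{t/3}$. By symmetry among the samples
in $\cI$, and since $q\ge n/2$,
\[
\E a_i^Tv^\circ\ge\sqrt{q/(3|\cI|)}\ge15\sqrt d .
\]
The variable $a_i^Tv^\circ$ is a sum of $q$ independent terms of size $1/\sqrt q$. By
Hoeffding's inequality, it falls $2\sqrt d$ below its mean with probability at most
$e^{-2d}\le N^{-2}$. A union bound proves the claim.

\paragraph{An accurate point solves the search problem.}
Assume \eqref{e-event}. Dropping the piece $j=0$ from \eqref{e-hard} shows that, for
all $x\in K$,
\[
Nf(x)\ge-\sum_{i\in\cI}\big(a_i^Tv^\circ+11\sqrt d\big)+|\cI|\sqrt d\,\phi(u).
\]
Let $x^\circ\in K$ have $u=-s$ and $v=v^\circ$. At this point every sample in $\cI$
attains its maximum at some $j\ge1$, so
\[
Nf(x^\circ)\le-\sum_{i\in\cI}\big(a_i^Tv^\circ+11\sqrt d\big)
+|\cI|\sqrt d\,(\eta-3/4).
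\]
Hence $h(x)-h^\star\ge(|\cI|\sqrt d/N)(\phi(u)+3/4-\eta)$. If
$\eps\le10^{-5}\eps_0$, then $\eps\le\mu\sqrt d/(4N)$, because $d\le2\log N$. Every
$\eps$-suboptimal point then has $\phi(u)\le-1/4+\eta<0$, and so determines $s$.

\paragraph{Simulating the oracle.}
The sample is independent of $(s,b)$, so a search strategy can draw it. Since
$0\le\nu_j\le\eta$, a piece with $p_j(u)<\phi(u)-\eta$ is inactive in every scenario.
One probe therefore determines all $F(x,\omega_i)$ and $F'(x,\omega_i)$. By
Lemma~\ref{l-search}, a method with at most $m/(10\log4m)$ calls succeeds with
probability at most $e^{-2}+0.05+1/N<2/3$. Since $m\ge n/(8\log N)$ and $4m\le N$, we
get $T^\star\ge n/(80\log^2N)$. This completes the proof of Theorem~\ref{t-main}.

\subsection{High dimension}\label{s-high}
We turn to Theorem~\ref{t-high}. Here the mean has two hidden directions $u$ and $v$,
and $v$ appears in the gradient only after a move along $u$. The oracle shows $u$ only
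when mixed with a fingerprint of each sample, so the samples recognize any such move.
They respond by masking $v$ with a direction that is indexed by the whole sample.

\paragraph{Problem instance.}
Normalize $G=4$ and $R=2$. Let $g$ be the indicator of the unit ball, and let $\Omega$
be the open ball of radius $2$. Put
\[
\alpha=6\eps,\qquad T=\lfloor10^{-5}\alpha^{-2}\rfloor,\qquad
\kappa=\frac{\alpha}{10^4NT},\qquad M=\lceil\kappa^{-13}\rceil .
\]
For small $c$, the hypotheses give $T\ge1$, $\kappa\le10^{-6}/(NT)$,
$L\ge22\alpha$, and $n\ge\kappa^{-14}$.

Draw independent $\mathcal N(0,I/n)$ vectors $u$, $v$, $a_i$, $b_{ij}$, and $c_{Sj}$.
The indices range over $1\le i\le M$, $1\le j\le T$, and the $N$-element subsets $S$
of $\{1,\dots,M\}$. These vectors are the columns of a matrix $X$, which has
$H\le4TM^N$ columns. We call $X$ \emph{regular} if every entry of $X^TX-I$ has size at
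most $\kappa^6$. In that case, by Gershgorin's theorem,
\begin{equation}\label{e-bessel}
\sum_{y\in\mathcal Y}(y^Tx)^2\le8\quad
\mbox{for all $x\in\Omega$ and all sets $\mathcal Y$ of at most $\kappa^{-6}$ columns.}
\end{equation}

A scenario is $\omega=(i,\tau)$, with $i$ uniform on $\{1,\dots,M\}$ and $\tau$
independently uniform on $[0.1,0.2]$. Write $\bar a_S=\frac1N\sum_{i\in S}a_i$, and
define the affine functions
\begin{align*}
B(x)&=\alpha\big((u-v)^Tx-\tau\big),\\
P_j(x)&=(\kappa a_i+b_{ij})^Tx-\kappa^2-j\kappa^5,\\
Q_{Sj}(x)&=(\kappa^3\bar a_S+c_{Sj})^Tx-j\kappa^5 .
\end{align*}
Let $\Phi(\cdot,\omega)$ be the maximum of the pieces
\[
0,\qquad B,\qquad P_j,\qquad P_j+B+Q_{Sj'}\qquad(j,j'\le T,\ S\ni i).
\]
The loss is an affine term plus a Moreau envelope of $\Phi$,
\[
F(x,\omega)=-\alpha\Big(\frac u2+\frac{a_i}{20}\Big)^Tx
+\min_y\Big(\Phi(y,\omega)+\frac{\|y-x\|^2}{2\kappa^6}\Big).
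\]
Suppose $X$ is regular. Then every piece is $3$-Lipschitz and $F$ is $4$-Lipschitz.
We show in \S\ref{a-mean2} that $\nabla\bar F$ is $22\alpha$-Lipschitz on $\Omega$, so
the assumptions hold.

The minimizing $y$ lies within $3\kappa^6$ of $x$, so any piece active at $y$ is within
$18\kappa^6$ of the maximum at $x$. We call a piece \emph{idle} at $x$ if it is further
than this below the maximum. Deleting idle pieces preserves the optimality condition
for $y$, and so preserves $F(x,\omega)$ and $\nabla F(x,\omega)$.

\paragraph{A truncated oracle.}
Suppose the $N$ sampled indices are distinct, and let $\cI$ be the set they form. The
truncated oracle answers call $k$ using only the pieces $0$, $P_j$, and
$P_j+B+Q_{\cI j'}$ with $j,j'\le k$. This answer depends on $X$ only through
\[
r_0=\frac u2+\frac{\bar a_\cI}{20},\qquad
r_j=\alpha(u-v)+\kappa^3\bar a_\cI+c_{\cI j},\qquad
r_{ij}=\kappa a_i+b_{ij}\qquad(i\in\cI,\ 1\le j\le k).
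\]
Each of these is $X$ times a coefficient vector in $\reals^H$. Let $\Pi_k$ be the
orthogonal projection onto the span of those coefficient vectors.

Run any method against the truncated oracle, with queries $x^1,\dots,x^T$ and output
$x^{T+1}$. Given the sample and the method's randomness, $x^k$ is a function of
$X\Pi_{k-1}$, and so is independent of $X(I-\Pi_{k-1})$. If $x^k\in\Omega$, each entry
of $(I-\Pi_{k-1})X^Tx^k$ is therefore conditionally a centered Gaussian with variance at
most $4/n$.

Call the run \emph{good} if the indices are distinct, $X$ is regular, and all these
entries have size at most $\kappa^6$. By the Gaussian and chi-squared tail bounds, each
of the at most $3H^2$ conditions on entries fails with probability at most
$4e^{-n\kappa^{12}/8}$. We have $\log H\le15N/\kappa$ and
$n\kappa^{12}\ge\kappa^{-2}\ge10^6N/\kappa$, and indices repeat with probability at
most $N^2/M$. So the run is good with probability at least $0.99$.

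\paragraph{What a query can see.}
Consider a good run and a point $x=x^k\in\Omega$. Expand $\Pi_{k-1}X^Tx$ in the
coefficient vectors of $r_0,r_j,r_{ij}$ ($j<k$), with weights
$\beta_0,\beta_j,\beta_{ij}$. It involves at most $5NT$ columns, so its norm is at most
$3$ by \eqref{e-bessel}. Its entries at $c_{\cI j}$ and $b_{ij}$ are $\beta_j$ and
$\beta_{ij}$. Hence $\beta=\sum_{j\ge1}\beta_j$ and each $\sum_j\beta_{ij}$ have size at
most $3\sqrt T$, and $\alpha|\beta|\le0.0095$. Up to errors of size at most $\kappa^6$,
\[
u^Tx=\frac{\beta_0}2+\alpha\beta,\qquad v^Tx=-\alpha\beta,\qquad
a_i^Tx=\frac{\beta_0}{20N}+\frac{\kappa^3\beta}N+\kappa\sum_j\beta_{ij}\quad(i\in\cI).
\]
Every column that does not occur in these coefficient vectors has inner product at most
$\kappa^6$ in size with $x$. In particular $|v^Tx|\le0.01$. Also, $(u-v)^Tx\ge0.09$
forces $\beta_0\ge0.14$, and so
\begin{equation}\label{e-trace}
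(u-v)^Tx\ge0.09\quad\Longrightarrow\quad a_i^Tx\ge\frac1{200N}\ \mbox{ for all }i\in\cI .
\end{equation}

\paragraph{The two oracles agree.}
We check that, in a good run and for every sample, each piece omitted at call $k\le T$
is idle at $x^k$. A piece that contains $P_j$ or $Q_{\cI j}$ with $j>k$ increases by at
least $\kappa^5-2\kappa^6$ when $j$ is replaced by $k$, so it is idle. The other omitted
pieces are $B$ and those with $S\ne\cI$. There are two cases.
\begin{itemize}
\item If $(u-v)^Tx<0.09$, then $B\le-\alpha/100$, while
$Q_{Sj'}\le3\kappa^3+\kappa^6$. So $B$ is idle by comparison with $0$, and
$P_j+B+Q_{Sj'}$ is idle by comparison with $P_j$.
\item Otherwise \eqref{e-trace} applies, and
\begin{align*}
P_k+Q_{\cI k}&\ge\frac{\kappa}{200N}-\kappa^2-2T\kappa^5-2\kappa^6\ge\kappa^2,\\
Q_{\cI k}-Q_{Sj'}&\ge\frac{\kappa^3}N\Big(\frac1{200N}-\kappa^6\Big)
-T\kappa^5-2\kappa^6\ge\kappa^5 .
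\end{align*}
The first line shows that $B$ is idle, and the second that the pieces with $S\ne\cI$
are idle.
\end{itemize}
By induction on $k$, a good run is also the run against the true oracle.

\paragraph{The output is inaccurate.}
In a good run, a feasible output $x$ has $|v^Tx|\le0.01$, so
$\Phi\ge\alpha(u^Tx-0.21)_+$. The envelope is at least $\Phi-9\kappa^6/2$. Therefore
\[
f(x)\ge\alpha\big((u^Tx-0.21)_+-u^Tx/2\big)-0.051\alpha-9\kappa^6/2\ge-0.16\alpha .
\]
On the other hand, $x^\circ=0.7(u+v)$ lies in $K$ and has $\Phi(x^\circ,\omega)=0$ for
every $\omega$, so $f(x^\circ)\le-0.34\alpha$. The error is at least
$0.18\alpha>\eps$. Thus, for some regular $X$, the method succeeds with probability at
most $0.01/0.99$. We conclude that $T^\star>T$, which proves Theorem~\ref{t-high}.

\section{Generic applications}
We verify the assumptions for two standard problem classes.

\subsection{Conditional value-at-risk}
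Consider a loss $F(x,\omega)=(a^Tx-b)_+$, with $\omega=(a,b)$ and $\|a\|\le B$.
Suppose that, for each $x\in\Omega$, the variable $a^Tx-b$ has a density bounded by
$\bar p$. The subgradients at $x$ and $x'$ can differ only if
$|a^Tx-b|\le B\|x-x'\|$. So we can take $G=B$ and $L=2\bar pB^2$.

The CVaR loss $\alpha+(-r^Tx-\alpha)_+/(1-\eta)$, with variables $(x,\alpha)$, bounded
returns $r$, and level $\eta$, is a multiple of such a loss plus a linear term. With a
leverage limit $\|x\|_1\le\ell$ and a bound $|\alpha|\le\bar\alpha$, the width of $K$ is
at most $\ell\sqrt{2\log2n}+\bar\alpha$. By Theorem~\ref{t-upper}, a certified
$\eps$-suboptimal portfolio is found in $O(1+\sqrt{LR^2/\eps})$ passes over the
scenarios, with probability at least $3/4$, once $N$ is of order
$G(\ell\sqrt{\log n}+\bar\alpha)\sqrt{\log N}/\eps$.

\subsection{Two-stage stochastic programming}
In the news vendor problem with prices $p$ and demands $d$, the recourse cost is
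$F(x,\omega)=-\sum_jp_j\min\{x_j,d_j\}$. Suppose that $0\le p_j\le p_{\max}$, and that
each $d_j$ has a density bounded by $\bar p$ given the prices. Then $\bar F$ is
separable, and we can take $G=\sup\|p\|$ and $L=p_{\max}\bar p$. So
Theorem~\ref{t-upper} applies with any convex production cost that has a bounded domain.

The hard loss \eqref{e-hard} is a maximum of affine functions, so it is the value of a
second-stage linear program with complete recourse. Theorem~\ref{t-main}(b) therefore
applies to the single-cut and multicut L-shaped methods, and to their regularized and
level variants.

\appendix
\section{Appendix}

\subsection{Proof that $f$ is smooth along the iterates}\label{a-transfer}
We prove \eqref{e-transfer}. Let
\[
D(x,y,\omega)=F(x,\omega)-F(y,\omega)-F'(y,\omega)^T(x-y).
\]
Then $0\le D\le2G\|x-y\|$. For fixed $x,y\in K$ we have
$\E F'(y,\omega)=\nabla\bar F(y)$, so $\E D(x,y,\omega)\le\frac L2\|x-y\|^2$. By symmetry
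among the samples, $\E D_k=\E D(x^k,y^k,\omega_1)$.

The iterates are fixed functions of the record $\theta=(s^1,\dots,s^T,\zeta)$. Let
$\tilde f$ be the sample average with $\omega_1$ replaced by an independent copy.
Condition on both samples, and let $P$ and $\tilde P$ be the laws of $\theta$ for $f$ and
$\tilde f$. By \eqref{e-s}, under $P$ the log likelihood ratio is
\[
\log\frac{dP}{d\tilde P}=\sum_{k=1}^T\Big(\Delta_k^T\xi_k+\tfrac12\|\Delta_k\|^2\Big),
\qquad \Delta_k=\frac k\sigma\big(f'(y^k)-\tilde f'(y^k)\big).
\]
Each $\Delta_k$ is determined before $\xi_k$ is drawn, and
$\|\Delta_k\|\le2Gk/(N\sigma)$. The squares of these bounds sum to at most $\rho^2$, where
\[
\rho=\frac{2GT^{3/2}}{N\sigma}=\frac{120\,Gw}{N\eps}=\frac\gamma2\sqrt{\log N}.
\]
Hence $\E\exp(t\sum_k\Delta_k^T\xi_k)\le e^{t^2\rho^2/2}$ for all $t$. By Chernoff's
bound, outside an event of $P$-probability at most $N^{-2}$,
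\[
\frac{dP}{d\tilde P}\le\exp\big(\rho^2/2+2\rho\sqrt{\log N}\big)\le N^{2\gamma}.
\]
Since $x^k-y^k=(k/A_k)(z^k-z^{k-1})$, the function $D(x^k,y^k,\omega_1)$ takes values in
$[0,2GRk/A_k]$. It follows that
\[
\E\nolimits_PD(x^k,y^k,\omega_1)\le N^{2\gamma}\E\nolimits_{\tilde P}D(x^k,y^k,\omega_1)
+\frac{2GRk}{A_kN^2}.
\]
Now average over the samples. The run on $\tilde f$ is independent of $\omega_1$ and has
the same law as the run on $f$. So the expectation on the right becomes at most
$\frac L2\E\|x^k-y^k\|^2$. Multiplying by $A_k$ and using $k^2/A_k\le2$ gives
\eqref{e-transfer}.

\subsection{Proof that the steps are short}\label{a-move}
We prove \eqref{e-move}. Let $\bar z^k=\E(u^k\mid\cG_k)$. Since $z^k$ averages $T$
conditionally independent points of $K$, we have $\E\|z^k-\bar z^k\|^2\le R^2/T$. For
$k\ge2$, write
\[
z^k-z^{k-1}=(z^k-\bar z^k)+\E(u^k-u^{k-1}\mid\cG_k)+e_k+(\bar z^{k-1}-z^{k-1}),
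\]
where
\[
e_j=\E(u^{k-1}\mid\cG_{k-1},\xi_j)-\bar z^{k-1},\qquad j=k,\dots,2T.
\]
Here we used that the vectors $\zeta_{k-1,j}$ are independent of $\cG_{k-1}$ and of all
the $\xi_j$.

Given $\cG_{k-1}$, the $e_j$ are the projections of $u^{k-1}-\bar z^{k-1}$ onto mutually
orthogonal spaces, namely the centered functions of each $\xi_j$. By Bessel's inequality,
$\sum_j\E\|e_j\|^2\le R^2$. The terms are equal, because $u^{k-1}$ depends symmetrically
on $\xi_k,\dots,\xi_{2T}$, and there are more than $T$ of them. So
$\E\|e_k\|^2\le R^2/T$, and
\[
\E\|z^k-z^{k-1}\|^2\le4\E\|u^k-u^{k-1}\|^2+12R^2/T .
\]
Summing over $k\ge2$ and adding $\|z^1-z^0\|^2\le R^2$ gives \eqref{e-move}.

\subsection{Proof that the search problem needs many probes}\label{a-search}
It suffices to consider a deterministic strategy that makes exactly
$T\le m/(10\log4m)$ probes. We encode each instance $(s,b)$ on which it succeeds by the
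following data.
\begin{itemize}
\item For each probe, the triple $(j,s_j,b_j)$ of the first maximizing piece. There are
at most $(16m^2)^T$ possibilities.
\item For each $j$, either the first probe that reveals $j$ together with $s_j$, or, if
$j$ is never revealed, the offset $b_j$. There are at most $(2T+8m)^m\le(10m)^m$
possibilities.
\end{itemize}
These data determine the instance. To see this, replay the strategy. At a probe $u$, the
maximizing triple gives $\phi(u)$. If $j$ is revealed for the first time, then $b_j$ lies
in $[\phi(u)-\eta-s_ju_j,\ \phi(u)-s_ju_j]$. This interval contains only one possible
offset, since the offsets are $2\eta$ apart. The pieces revealed earlier are already
known, so we can reconstruct the whole answer to the probe. At the end, the strategy's
output supplies the remaining signs.

There are $(16m)^m$ instances, so the probability of success is at most
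\[
(4m)^{2T}(5/8)^m\le e^{m/5}(5/8)^m\le e^{-m/4}\le e^{-2}.
\]

\subsection{Proof that the mean in \S\ref{s-below} is smooth}\label{a-mean1}
On $\Omega$ we have $p_j(u)+\nu_j<3$. So a piece with $j\ge1$ can be active only if
$a^Tv\ge8\sqrt d$. Since $\|v\|^2\le4q$, Hoeffding's inequality bounds the probability of
this by $e^{-8d}\le N^{-8}$.

Fix $x,x'\in\Omega$. Except on a set of vectors $a$ of probability at most $2N^{-8}$, the
subgradients $F'$ at the two points are equal. For $a$ in that set, they can differ only if
one of at most $m^2$ pairs of pieces changes order between $x$ and $x'$. The difference of
two pieces is $4$-Lipschitz in $x$, and its constant term has density at most $1/\eta$. So
a change of order has conditional probability at most $4m^2\|x-x'\|/\eta$. Using
$m\le N/2$, we get
\[
\|\E F'(x,\omega)-\E F'(x',\omega)\|\le4\cdot2N^{-8}\cdot256m^3\|x-x'\|
\le256N^{-5}\|x-x'\| .
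\]
A convex function with a continuous selection of subgradients on an open set is
differentiable there, and the selection is its gradient.

\subsection{Proof that the mean in \S\ref{s-high} is smooth}\label{a-mean2}
Assume that $X$ is regular. Let $F_0$ be defined like $F$, but with $\Phi$ replaced by
$\max\{0,B\}$. Apart from a term that does not depend on $x$, its gradient is
$\alpha(u-v)\psi((u-v)^Tx-\tau)$, where $\psi$ is nondecreasing with values in $[0,1]$.
Since $\tau$ has density at most $10$, the function $t\mapsto\E\psi(t-\tau)$ is
$10$-Lipschitz. So $\E\nabla F_0$ is Lipschitz with constant
$10\alpha\|u-v\|^2\le21\alpha$.

Call $i$ \emph{quiet} at $x\in\Omega$ if $a_i$, all $b_{ij}$, and all $c_{Sj}$ with
$S\ni i$ have inner products of size at most $\kappa^2/10$ with $x$. In that case
$P_j\le-0.8\kappa^2$ and $Q_{Sj}\le0.2\kappa^2$. All pieces other than $0$ and $B$ are then
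idle, so $\nabla F=\nabla F_0$ at $x$.

By \eqref{e-bessel}, at most $800\kappa^{-4}$ columns of $X$ have a larger inner product
with $x$. Each of them affects at most $N$ indices. So $i$ fails to be quiet at $x$ with
probability at most $800N\kappa^{-4}/M\le\kappa^8$. The map $\nabla F-\nabla F_0$ is
$2\kappa^{-6}$-Lipschitz, and it vanishes at both $x$ and $x'$ except with probability
$2\kappa^8$. Its expectation is therefore Lipschitz on $\Omega$ with constant
$4\kappa^2\le\alpha$. Adding the two constants gives $22\alpha$.

\end{document}
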